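# Quantum Multiple Access Wiretap Channel: On Duality with the Point-to-Point Channel and Superactivation of Secrecy

Claude

*Autonomous unpublished manuscript*

*Abstract—* In this paper, we ask when the two senders of a classical-quantum multiple access wiretap channel (CQ-MA-WTC) inherit the secrecy of its dual, the point-to-point quantum wiretap channel (PP-QWTC) in which one sender controls both inputs. We consider finite memoryless channels and senders who share no randomness. We prove that the secrecy sum capacity is positive if and only if two conditions hold: the dual has positive capacity, and, at some blocklength, independent inputs give the receiver more information than the sum of the two individual leakages. Either condition can fail alone. Hence two channels of zero secrecy capacity can have positive capacity together, even when both are classical. We then determine the capacity under free use of a classical helper channel whose output is public. Such a helper either never gives a gain or always yields a capacity that is independent of the helper. The formula is regularized in general and single-letter for classical channels. It is at least $1/d$ times the capacity of the dual, where $d$ is the size of the smaller input alphabet, and this factor is optimal for even $d$.

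*Keywords—Quantum Channel; Multiple Access Channel; Secrecy Capacity; Duality; Superactivation*

## I. INTRODUCTION

The study of the quantum multiple access channel began with Winter [1]. The quantum wiretap channel was analyzed in [2] and [3], following the classical theory [4].

The multiple access wiretap channel combines the two models. Classical inner bounds were obtained in [5]–[7]. For quantum outputs, Chou [8] gave a regularized capacity formula, and one-shot bounds appear in [9] and [10].

Aghaee and Akhbari [10] identify two obstacles in the analysis of the CQ-MA-WTC: multiple hypothesis testing and simultaneous smoothing. To avoid them, they give both messages to a single sender. After comparing inner bounds, they propose the resulting PP-QWTC as a dual of the original channel. This raises an operational question. *If the dual can keep a secret, when can the two separate senders do so, and what help do they need when they cannot?*

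Several earlier results bear on this question. Wiese and Boche [7] found a channel whose achievable region is trivial without conferencing between the senders and nontrivial with it. They note that they have no converse for the region without conferencing. Entanglement between the senders can also increase secrecy rates [11]. Xie and Ulukus [12] showed that joint coding over parallel multiple access wiretap channels can outperform separate coding.

The extreme form of such a gain is superactivation, in which every component has zero capacity. It was discovered for quantum capacity in [13] and recently for private capacity in [14], [15]. It also occurs for arbitrarily varying wiretap channels [16]. It is impossible for classical memoryless wiretap channels with one sender [4], and we know of no earlier classical memoryless example with two.

In this paper, we show that there is exactly one obstruction to passing from positive capacity of the dual to positive capacity of the CQ-MA-WTC. It is absent as soon as
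$$I(U_1U_2;Y)>I(U_1;Z)+I(U_2;Z)\tag{1}$$
for some independent encodings $U_1,U_2$, where $Y$ is the receiver's output and $Z$ is the eavesdropper's. The standard inner bound needs the stronger inequality $I(U_1U_2;Y)>I(U_1U_2;Z)$. Our criterion gives a general mechanism for superactivation. Its one-letter form also certifies secrecy for channels on which the standard bound vanishes up to any prescribed blocklength. In addition, we find the exact capacity with a free public helper. In all of our schemes, the senders receive nothing and share nothing.

Some of our tools come from secure computation. Encoding a bit as a choice between random and structured inputs is the idea behind the additive encoding of OR in [17], and we implement it with soft covering. The achievability part of Theorem 3 uses the universality theorem of Bitansky *et al.* [18]. Our condition on public helpers is the rank condition familiar from interactive secure computation [19].

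Section II collects the tools, and Section III describes the channels. The results are stated in Section IV and discussed in Section V. The longer proofs are in the Appendix.

## II. PRELIMINARIES

Alphabets are finite and quantum systems are finite-dimensional, except in Remark 3. Logarithms are to base two, and $h$ is the binary entropy. The distance between two states is $\frac12\|\rho-\sigma\|_1$.

**Definition 1:** *(Advantage)* Let $Y$ and $Z$ denote all outputs held by the receiver (Bob) and the eavesdropper (Eve), respectively. For classical $U$ and $V$, put
$$\Delta(U|V):=I(U;Y|V)-I(U;Z|V).$$
We write $\Delta(U)$ when $V$ is constant. The chain rule gives $\Delta(UV)=\Delta(V)+\Delta(U|V)$.

**Fact 1:** *(Continuity [20])* If two classical-quantum states on $UB$ have the same marginal on $U$ and are at distance at most $\epsilon$, then their values of $I(U;B)$ differ by at most $2\epsilon\log|\mathcal U|+(1+\epsilon)h\big(\frac{\epsilon}{1+\epsilon}\big)$. This bound does not involve the dimension of $B$.

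In the next two facts, $u\mapsto\sigma_u$ is a channel with output $B$, input distribution $p$, and average output $\sigma$. Words $u^m$ are drawn from $p^{\otimes m}$, and $\sigma_{u^m}=\bigotimes_i\sigma_{u_i}$.

**Fact 2:** *(Soft covering [3], [21])* For $r>I(U;B)$ and $L=\lceil2^{mr}\rceil$ independent words,
$$\mathbb E\Big\|\frac1L\sum_{l=1}^L\sigma_{u^m(l)}-\sigma^{\otimes m}\Big\|_1\to0\qquad(m\to\infty).$$

**Fact 3:** *(Quantum Stein lemma [22])* For $r<I(U;B)$, there are operators $0\le T_{u^m}\le I$ such that $\mathbb E\operatorname{Tr}T_{u^m}\sigma_{u^m}\to1$ and, for large $m$, $\mathbb E\operatorname{Tr}T_{u^m}\sigma^{\otimes m}\le2^{-mr}$.

**Fact 4:** *([4], [23])* For classical variables, with $V_i=(V,Y^{i-1},Z_{i+1}^n)$,
$$I(U;Y^n|V)-I(U;Z^n|V)=\sum_{i=1}^n\big[I(U;Y_i|V_i)-I(U;Z_i|V_i)\big].\tag{2}$$
For one use of a classical wiretap channel with input distribution $p$, the one-way secret key capacity
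$$\kappa(p):=\max_{p(u,v|x)}\Delta(U|V)$$
is attained with $|\mathcal U|$ and $|\mathcal V|$ bounded in terms of the input alphabet alone.

**Fact 5:** *(Additive randomized encodings [18])* Let $f$ be a function on a finite set $\mathcal A_1\times\mathcal A_2$, and let $\epsilon>0$. There are a finite abelian group $G$, independently randomized maps $E_j:\mathcal A_j\to G$, and a decoder with the following properties for all $(a_1,a_2)$. The decoder recovers $f(a_1,a_2)$ from $E_1(a_1)+E_2(a_2)$ with error at most $\epsilon$. The distribution of this sum is within $\epsilon$ of one that depends only on $f(a_1,a_2)$.

## III. CHANNEL MODEL

A two-user CQ-MA-WTC $\mathcal N$ maps $(x_1,x_2)\in\mathcal X_1\times\mathcal X_2$ to a state $\rho^{YZ}_{x_1x_2}$ and is used memorylessly. We call it *classical* if both outputs are classical. In a product of channels, sender $j$ controls the $j$th input of each factor.

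*Information processing task:* The senders hold independent uniform messages $M_1,M_2$ of rates $R_1,R_2$, and they encode with independent private randomness. As $n\to\infty$, both Bob's average decoding error and $\|\rho_{M_1M_2Z^n}-\rho_{M_1M_2}\otimes\rho_{Z^n}\|_1$ must vanish. The supremum of the achievable values of $R_1+R_2$ is $C_{\rm MA}(\mathcal N)$.

The *dual* of $\mathcal N$ is the PP-QWTC in which one sender holds both messages and chooses $x=(x_1,x_2)$. Its secrecy sum capacity is $C_{\rm PP}(\mathcal N)$.

An *$n$-letter ensemble* is a joint distribution of finite auxiliary variables and the inputs to $n$ channel uses. It is *independent* if it has the form $p(u_1,x_1^n)p(u_2,x_2^n)$.

**Fact 6:** *(Coding theorems [2], [3], [8])*
$$C_{\rm PP}(\mathcal N)=\sup_n\frac1n\sup_{p(u,x^n)}\Delta(U),\qquad C_{\rm MA}(\mathcal N)=\sup_n\frac1n\sup_{\rm independent}\Delta(U_1U_2).\tag{3}$$

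The converse for the second formula follows from Fano's inequality and Fact 1. For achievability, [8, Sec. VI] gives the *standard inner bound*
$$R_1\le I(U_1;Y|U_2)-I(U_1;Z),\quad R_2\le I(U_2;Y|U_1)-I(U_2;Z),\quad R_1+R_2\le\Delta(U_1U_2).$$
The first two bounds add up to at least the third, so the sum rate $\Delta(U_1U_2)$ is reached if both are positive. If, say, the second is not positive, then $\Delta(U_2|U_1)\le0$. Sender 1 then achieves $\Delta(U_1)\ge\Delta(U_1U_2)$ by point-to-point coding.

**Definition 2:** *(Margin over the individual leakages)*
$$\Gamma(\mathcal N):=\sup_n\frac1n\sup_{\rm independent}\big[I(U_1U_2;Y^n)-I(U_1;Z^n)-I(U_2;Z^n)\big].$$

**Definition 3:** *(Public channel)* A public channel is a classical multiple access channel $\mathcal P(w|a_1,a_2)$ whose output $W$ is given to both Bob and Eve, but not to the senders. It is *rectangular* if $\mathcal P(w|a_1,a_2)=f_w(a_1)g_w(a_2)$ for some nonnegative functions $f_w,g_w$.

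Every public channel has $C_{\rm MA}=C_{\rm PP}=0$. Separate public announcements by the two senders are rectangular, whereas $W=A_1\oplus A_2$ is not.

**Lemma 1:** *Let $\mathcal N$ be a CQ-MA-WTC and $\mathcal P$ a public channel.*

*(a) If $\Delta(U_1)\le0$ and $\Delta(U_2)\le0$ for all independent $n$-letter ensembles, then $\Delta(U_1U_2)\le0$ for all of them.*

*(b) $C_{\rm PP}(\mathcal N\otimes\mathcal P)=C_{\rm PP}(\mathcal N)$. If $\mathcal P$ is rectangular, then also $C_{\rm MA}(\mathcal N\otimes\mathcal P)=C_{\rm MA}(\mathcal N)$.*

*(c) $\Gamma(\mathcal P)>0$ if and only if $\mathcal P$ is not rectangular.*

*Proof:* Part (a) follows from the chain rule, since conditioning on $U_1$ leaves an independent ensemble. For (b), note that
$$I(U;Y^nW^n)-I(U;Z^nW^n)=I(U;Y^n|W^n)-I(U;Z^n|W^n).\tag{4}$$
The right side is an average of advantages for $\mathcal N^{\otimes n}$. If $\mathcal P$ is rectangular, conditioning on $W^n$ also preserves independence of the ensemble. Now apply (3). For (c), the bracket in Definition 2 equals $I(U_1;U_2|W^n)$. This vanishes for rectangular $\mathcal P$. Otherwise it is positive for $n=1$ and uniform $U_j=A_j$. ∎

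## IV. MAIN RESULTS

We begin with the exact sense in which the duality holds.

***Theorem 1:*** *(Duality for positive secrecy capacity) For every two-user CQ-MA-WTC $\mathcal N$,*
$$C_{\rm MA}(\mathcal N)>0\quad\Longleftrightarrow\quad C_{\rm PP}(\mathcal N)>0\ \text{ and }\ \Gamma(\mathcal N)>0.$$

*Proof:* Appendix A.

*Sketch of proof:* Suppose that $C_{\rm PP}>0$ and $\Gamma>0$, but $C_{\rm MA}=0$. Each sender encodes a bit by transmitting either noise or a random codeword. At suitable rates, one codebook alone looks like noise to both receivers, while Bob detects the two together. The channel therefore acts as a public AND gate.

These gates can test whether sender 2 happened to choose the input prescribed by a good ensemble for the dual. A successful test discloses nothing else. A failed test discloses the auxiliary variable to both receivers, so it contributes zero advantage. The average advantage is then positive, a contradiction.

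**Remark 1:** The two conditions may be witnessed by unrelated ensembles of different lengths. The construction uses only binary hypothesis testing and single-sender covering, so neither obstacle discussed in [10] arises.

***Corollary 1:*** *(Single-letter test) If (1) holds for some independent one-letter ensemble, then $C_{\rm MA}(\mathcal N)>0$ if and only if $C_{\rm PP}(\mathcal N)>0$. If $\mathcal N$ is also classical, then $C_{\rm MA}(\mathcal N)=0$ exactly when $I(U;Y)\le I(U;Z)$ for all $p(u,x_1,x_2)$.*

*Proof:* Apply Theorem 1. For classical channels, $C_{\rm PP}$ is single-letter [4]. ∎

*Superactivation*

Theorem 1 gives two possible reasons for zero capacity. As in [13], channels that fail for different reasons can be combined.

***Corollary 2:*** *If $C_{\rm PP}(\mathcal N)>0$ and $\Gamma(\mathcal H)>0$, then $C_{\rm MA}(\mathcal N\otimes\mathcal H)>0$. In particular, for every non-rectangular public channel $\mathcal P$ and every CQ-MA-WTC $\mathcal N$,*
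$$C_{\rm MA}(\mathcal N\otimes\mathcal P)>0\quad\Longleftrightarrow\quad C_{\rm PP}(\mathcal N)>0.$$

*Proof:* Fixing the inputs of one factor shows that $C_{\rm PP}(\mathcal N\otimes\mathcal H)\ge C_{\rm PP}(\mathcal N)$ and $\Gamma(\mathcal N\otimes\mathcal H)\ge\Gamma(\mathcal H)$. Apply Theorem 1 and Lemma 1. ∎

Channels with $C_{\rm MA}=0<C_{\rm PP}$ do exist. We give an example for any number $K\ge2$ of senders, with the task of Section III extended in the obvious way. All inputs are bits.

- In $\mathcal N_K$, Bob receives $(X_1,\dots,X_K)$ with probability $1/K$, and an erasure otherwise. Eve receives an independent uniform index $J\in\{1,\dots,K\}$ and all inputs except $X_J$.
- For $1\le j<K$, the public channel $\mathcal P_j$ outputs the XOR of its inputs from senders $j$ and $j+1$.

***Theorem 2:*** *(Classical superactivation) The secrecy sum capacity of $\mathcal N_K\otimes\mathcal P_1\otimes\dots\otimes\mathcal P_{K-1}$ is $1/K$. Every product of these channels that omits one of them has capacity zero, however many copies of the others it contains. In particular,*
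$$C_{\rm MA}(\mathcal N_2)=C_{\rm MA}(\mathcal P_1)=0,\qquad C_{\rm MA}(\mathcal N_2\otimes\mathcal P_1)=C_{\rm PP}(\mathcal N_2)=\tfrac12.$$

*Proof:* Appendix B.

**Remark 2:** Without a helper, the capacity of the dual therefore does not approximate $C_{\rm MA}$ within any factor. Moreover, neither condition in Theorem 1 can be dropped: $\mathcal N_2$ satisfies only the first, and $\mathcal P_1$ satisfies only the second.

**Remark 3:** *(Gaussian channels)* Let $N_0,\dots,N_3$ be independent standard Gaussian noises, and let each input have average power at most $P>0$. Consider
$$Y=X_1+X_2+N_0,\qquad Z=(X_1+N_1,\;X_2+N_2).$$
For any code, Eve can add a fresh sample of sender 2's transmission to her first output. The result has the same joint law with $M_1$ as Bob's output, so she decodes $M_1$ as well as he does. The same holds for $M_2$, and the secrecy capacity is zero.

Now add the public channel $W=A_1+A_2+N_3$. Set $A_1=X_1$, and let $X_2=-A_2$ be Gaussian jamming of power $P$. The signal-to-noise ratio for $X_1$ is $2P$ at Bob, who uses $Y+W$, and $P+P\frac{1+P}{1+2P}$ at Eve. Gaussian wiretap coding [24] gives the rate
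$$\frac12\log\frac{(1+2P)^2}{(1+P)(1+3P)}>0.$$

*Capacity with a free helper*

We next determine how much of the dual's capacity a helper $\mathcal H$ restores. Only uses of $\mathcal N$ are counted:
$$C_{\rm MA}(\mathcal N|\mathcal H):=\sup_kC_{\rm MA}(\mathcal N\otimes\mathcal H^{\otimes k}).$$
Call an ensemble $p(u,v,x^n)$ *letterwise independent* if, for each $i$, the letters $X_{1i}$ and $X_{2i}$ are independent. This constrains only the $n$ one-letter marginals. Define
$$C_{\rm LI}(\mathcal N):=\sup_n\frac1n\sup_{\text{letterwise independent}}\Delta(U|V).$$

***Theorem 3:*** *(Assisted capacity) Let $\mathcal N$ be a two-user CQ-MA-WTC.*

*(a) For every public channel $\mathcal P$,*
$$C_{\rm MA}(\mathcal N|\mathcal P)=\begin{cases}C_{\rm MA}(\mathcal N)&\text{if }\mathcal P\text{ is rectangular},\\ C_{\rm LI}(\mathcal N)&\text{otherwise}.\end{cases}$$

*(b) Every CQ-MA-WTC $\mathcal H$ with $C_{\rm MA}(\mathcal H)=0<\Gamma(\mathcal H)$ satisfies $C_{\rm MA}(\mathcal N|\mathcal H)\ge C_{\rm LI}(\mathcal N)$. Equality holds if $\mathcal N$ and $\mathcal H$ are classical.*

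*(c) If $\mathcal N$ is classical, then*
$$C_{\rm LI}(\mathcal N)=\max_{p(x_1)p(x_2)p(u,v|x_1,x_2)}\big[I(U;Y|V)-I(U;Z|V)\big].\tag{5}$$

*Proof:* Appendix C.

*Sketch of proof:* Both senders feed noise into $\mathcal N$, and sender 1 privately draws an input for the dual. The helper announces a permutation that rearranges the transmitted pairs into almost exactly that input. The permutation is uniformly distributed whatever the intended input is.

***Theorem 4:*** *(Distance from the dual) With $d=\min(|\mathcal X_1|,|\mathcal X_2|)$,*
$$\frac1d\,C_{\rm PP}(\mathcal N)\le C_{\rm LI}(\mathcal N)\le C_{\rm PP}(\mathcal N).$$
*For every even $d$, the constant $1/d$ cannot be increased, even for classical channels.*

*Proof:* Appendix D.

*Comparison with the standard inner bound*

The last result shows that Corollary 1 cannot be recovered by applying the standard inner bound to blocks of a fixed length.

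***Theorem 5:*** *For every $n$, there is a classical channel with binary inputs, eight outputs for Bob, and three outputs for Eve, with the following properties. One-letter ensembles witness both (1) and $C_{\rm PP}>0$, so that $C_{\rm MA}>0$. Nevertheless, $\Delta(U_1U_2)\le0$ for every independent ensemble of length at most $n$.*

*Proof:* Appendix E.

## V. DISCUSSION

We have compared the CQ-MA-WTC with its dual at the level of capacities. Positive capacity passes from the dual to the two senders exactly when $\Gamma>0$. Any non-rectangular public channel supplies this condition, although it carries no secret itself. With free use of such a channel, the senders achieve the capacity of a single sender whose two inputs must be independent at each position.

Several questions remain. The quantity $\Gamma$ is regularized, and we have no general single-letter test for $\Gamma=0$. Theorem 1 is therefore not a decision procedure, and the rate produced by its proof may be very small. Theorem 3 does not determine the tradeoff between the secrecy rate and the number of helper uses. Finally, we do not know the analogue of Theorem 1 for three or more senders.

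## APPENDIX

***Appendix A:*** *(Proof of Theorem 1)*

Clearly $C_{\rm MA}\le C_{\rm PP}$. Independent $U_1,U_2$ satisfy $I(U_1U_2;Z^n)\ge I(U_1;Z^n)+I(U_2;Z^n)$, so (3) gives $C_{\rm MA}\le\Gamma$. This proves necessity. For sufficiency, we use the following notion.

**Definition 4:** A channel $\mathcal H$ *emulates* a public channel $\mathcal P$ if, for every $\epsilon>0$, there are an integer $m$, independent stochastic encoders $a_j\mapsto x_j^m$, a measurement on $Y^m$, and states $\omega_w$ on $Z^m$ such that, for every $(a_1,a_2)$:

- the distribution of Bob's outcome is within $\epsilon$ of $\mathcal P(\cdot|a_1,a_2)$;
- Eve's state is within $\epsilon$ of $\sum_w\mathcal P(w|a_1,a_2)\,\omega_w$.

Emulations can be run in parallel and composed, and their errors add by the triangle inequality. Hence, if $\mathcal H$ emulates $\mathcal P$ and $\mathcal P$ emulates $\mathcal P'$, then $\mathcal H$ emulates $\mathcal P'$.

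**Lemma 2:** *Suppose that $\mathcal H$ emulates $\mathcal P$, and that an independent ensemble for $\mathcal N^{\otimes n}\otimes\mathcal P$ has $\Delta(U_1U_2)=\delta$. For every $\eta>0$, there are $m$ and an independent ensemble for $\mathcal N^{\otimes n}\otimes\mathcal H^{\otimes m}$ with $\Delta(U_1U_2)\ge\delta-\eta$.*

*Proof:* Pass the inputs intended for $\mathcal P$ through the encoders. After Bob's measurement, his joint state with $U_1U_2$ is within $\epsilon$ of the original one. Eve's joint state with $U_1U_2$ is within $\epsilon$ of the image of the original one under $w\mapsto\omega_w$. Apply data processing and Fact 1. The alphabet of $U_1U_2$ is fixed, so the loss vanishes with $\epsilon$. ∎

**Lemma 3:** *If $C_{\rm MA}(\mathcal H)=0<\Gamma(\mathcal H)$, then $\mathcal H$ emulates the public channel $\mathrm{AND}:(s,t)\mapsto st$ on bits.*

*Proof:* Choose an independent ensemble, of any length, that satisfies (1). Regard it as a single channel $(u_1,u_2)\mapsto\sigma^{YZ}_{u_1u_2}$ with input distribution $p_1\times p_2$ and average output $\sigma^{YZ}$. Since $C_{\rm MA}(\mathcal H)=0$, taking one auxiliary variable constant in (3) gives $I(U_j;Y)\le I(U_j;Z)$. We can therefore choose $r_1,r_2,r$ with
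$$r_j>I(U_j;Z)\ge I(U_j;Y),\qquad r_1+r_2<r<I(U_1U_2;Y).$$

For sender $j$, draw a codebook of $L_j=\lceil2^{mr_j}\rceil$ independent words from $p_j^{\otimes m}$. To encode 0, the sender transmits a fresh word drawn from $p_j^{\otimes m}$. To encode 1, the sender transmits a uniformly chosen codeword. Let $\beta_{st}$ and $\omega_{st}$ be the states of Bob and Eve for the bits $(s,t)$.

We have $\beta_{00}=(\sigma^Y)^{\otimes m}$ and $\omega_{00}=(\sigma^Z)^{\otimes m}$. Apply Fact 2 to each sender, with the other sender's input averaged. This gives
$$\mathbb E\|\beta_{st}-\beta_{00}\|_1\to0,\qquad\mathbb E\|\omega_{st}-\omega_{00}\|_1\to0\qquad\text{for }(s,t)=(1,0),(0,1).\tag{6}$$

Next apply Fact 3 with $U=(U_1,U_2)$ and $B=Y$. Let $T_{kl}$ be the operator for the pair consisting of codeword $k$ of sender 1 and codeword $l$ of sender 2. Each such pair has distribution $(p_1\times p_2)^{\otimes m}$. Put
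$$S=\sum_{k,l}T_{kl},\qquad\Lambda=S\,(S+m^{-1}I)^{-1}.$$
Then $0\le\Lambda\le I$ and $\Lambda\le mS$. The function $x/(x+m^{-1})$ is operator monotone and $0\le T_{kl}\le I$, so
$$\Lambda\ge T_{kl}(T_{kl}+m^{-1}I)^{-1}\ge\frac{T_{kl}}{1+m^{-1}}\qquad\text{for all }k,l.$$
The state $\beta_{11}$ is the average output over all codeword pairs. It follows that
$$\mathbb E\operatorname{Tr}\Lambda\beta_{11}\to1,\qquad\mathbb E\operatorname{Tr}\Lambda\beta_{00}\le mL_1L_22^{-mr}\to0.\tag{7}$$

The sum of the errors in (6) and (7) has vanishing expectation, so some pair of codebooks makes all of them small. Bob measures $\{I-\Lambda,\Lambda\}$ and obtains $st$ with high probability for all four inputs. For Eve, take $\omega_0=\omega_{00}$ and $\omega_1=\omega_{11}$. ∎

For a set $\mathcal T\subseteq\mathcal A_1\times\mathcal A_2$, let $\mathcal P_{\mathcal T}$ be the public channel that outputs $\perp$ if $(a_1,a_2)\in\mathcal T$, and outputs $(a_1,a_2)$ otherwise.

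**Lemma 4:** *AND emulates every $\mathcal P_{\mathcal T}$.*

*Proof:* For each $(b_1,b_2)\notin\mathcal T$, use one gate with inputs $1[a_1=b_1]$ and $1[a_2=b_2]$. If $(a_1,a_2)\in\mathcal T$, all outputs are zero. Otherwise, exactly the gate indexed by $(a_1,a_2)$ outputs one. The output vector is thus a relabeling of the output of $\mathcal P_{\mathcal T}$. ∎

Now suppose that $C_{\rm PP}(\mathcal N)>0$ and $\Gamma(\mathcal N)>0$, but $C_{\rm MA}(\mathcal N)=0$. Choose an ensemble $p(u,x_1^n,x_2^n)$ with $\Delta(U)=\delta>0$.

Sender 1 draws $(U,X_1^n,\tilde X_2^n)$ from $p$, and sender 2 independently draws a uniform $X_2^n$. They send $X_1^n$ and $X_2^n$ through $\mathcal N^{\otimes n}$. They also send $(U,\tilde X_2^n)$ and $X_2^n$ through $\mathcal P_{\mathcal T}$, where $\mathcal T$ is the set on which $\tilde X_2^n=X_2^n$.

The event $W=\perp$ has probability $|\mathcal X_2|^{-n}$ and is independent of sender 1's variables. Given this event, $(U,X_1^n,X_2^n)$ has distribution $p$. Every other value of $W$ determines $U$, and so contributes zero to the right side of (4). Thus, with $U_1=U$ and $U_2$ constant, the advantage is $|\mathcal X_2|^{-n}\delta>0$.

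By Lemmas 3 and 4, $\mathcal N$ emulates $\mathcal P_{\mathcal T}$. Lemma 2 then gives an independent ensemble for some $\mathcal N^{\otimes(n+m)}$ with positive advantage. By (3), this contradicts $C_{\rm MA}(\mathcal N)=0$. ∎

***Appendix B:*** *(Proof of Theorem 2)*

*Products with a missing channel:* If $\mathcal N_K$ is omitted, Bob and Eve have the same output. Suppose that $\mathcal P_j$ is omitted. Merge senders $1,\dots,j$ into one sender, and senders $j+1,\dots,K$ into another. This cannot decrease the capacity. Each remaining public channel depends on only one merged sender and is therefore rectangular. By Lemma 1(b), it suffices to show that the merged version of $\mathcal N_K$ has capacity zero.

Take any independent $n$-letter ensemble for the merged senders. Eve keeps the positions where $J=K$. Each position is kept independently with probability $1/K$, and there she knows the whole input of the first group. She fills in the second group's inputs at these positions from one fresh sample of its $n$-letter distribution, and she erases all other positions. The result has the same joint law with $U_1$ as $Y^n$. Hence $\Delta(U_1)\le0$. The positions with $J=1$ give $\Delta(U_2)\le0$ in the same way. Lemma 1(a) and (3) give zero capacity.

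*The full product:* Let $U,X_1,\dots,X_K$ and $Q_2,\dots,Q_{K-1}$ be independent uniform bits. Sender 1 holds $U$, and sender $j$ holds the variables with index $j$. Each sender puts $X_j$ into $\mathcal N_K$. In addition:

- Sender 1 puts $U\oplus X_1$ into $\mathcal P_1$.
- For $1<j<K$, sender $j$ puts $Q_j\oplus X_j$ into $\mathcal P_{j-1}$ and $Q_j$ into $\mathcal P_j$.
- Sender $K$ puts $X_K$ into $\mathcal P_{K-1}$.

Given $U,X_1,\dots,X_K$, the vector $W$ of public outputs is uniform subject to having parity $U\oplus X_1\oplus\dots\oplus X_K$. Eve always lacks one input, so $I(U;ZW)=0$. For Bob, $I(U;YW)=1/K$. Wiretap coding by sender 1 therefore achieves the rate $1/K$.

For the converse, merge all senders and remove the public channels by Lemma 1(b). With $X=(X_1,\dots,X_K)$, every one-letter ensemble satisfies
$$\Delta(U)\le I(X;Y|Z)=H(X|Z)/K\le1/K.$$
By [4], the capacity is at most $1/K$. ∎

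***Appendix C:*** *(Proof of Theorem 3)*

**Lemma 5:** *AND emulates every deterministic public channel.*

*Proof:* By Fact 5, it suffices to emulate $(g_1,g_2)\mapsto g_1+g_2$ for each finite abelian group $G$. We use the standard amplification by additive secret sharing. Sender $j$ chooses $g_{j,1},\dots,g_{j,k}$ uniformly subject to having sum $g_j$. Each pair $(g_{1,i},g_{2,i})$ is sent through $\mathcal P_{\mathcal T}$ with $\mathcal T=\{(a,b):a+b=0\}$, using Lemma 4.

The output is equivalent to the list of sums $s_i=g_{1,i}+g_{2,i}$, together with those $g_{1,i}$ for which $s_i\ne0$. It therefore determines $g_1+g_2$.

For fixed inputs, the vector $(s_i)$ is uniform subject to having sum $g_1+g_2$, and it is independent of sender 1's shares. If some $s_i$ is zero, the disclosed shares of sender 1 form a proper subset, so they are independent and uniform. Hence the output distribution is within $(1-1/|G|)^{k-1}$ of one determined by $g_1+g_2$. Let $k\to\infty$. ∎

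*Achievability:* Assume that $C_{\rm MA}(\mathcal H)=0<\Gamma(\mathcal H)$. By Lemma 1(c), this includes all non-rectangular public channels. Fix a letterwise independent $n$-letter ensemble with marginals $p_{1i}\times p_{2i}$ and with $\Delta(U|V)=\delta$.

Sender 1 privately draws $\ell$ independent copies of the ensemble. This gives $U^\ell$, $V^\ell$, and an $n\times\ell$ array $C$ of input pairs. Independently, the senders generate an $n\times\ell$ array $X$ of input pairs, with sender $j$ drawing its components in row $i$ i.i.d. from $p_{ji}$. They transmit $X$ through $\mathcal N^{\otimes n\ell}$.

Let $\tau$ be the list of the types (empirical distributions) of the rows of $X$. Let $C'$ be an array with row types $\tau$ that differs from $C$ in as few entries as possible, chosen as a fixed function of $(C,\tau)$. Let $\pi$ be uniform among the $n$-tuples of permutations, one within each row, that carry $X$ to $C'$. Consider the public output
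$$W=(V^\ell,\pi).$$
The number of admissible tuples divides $(\ell!)^n$, so sender 1 can supply the randomness for $\pi$ as a private uniform seed of that size. Then $W$ is a deterministic function of the senders' data. By Lemmas 3 and 5, $\mathcal H$ emulates this public channel.

Given $(U^\ell,V^\ell,C,\tau)$, the array $X$ is uniform among the arrays with row types $\tau$. Each tuple of permutations carries exactly one such array to $C'$, and all these arrays admit equally many tuples. Hence $\pi$ is uniform and independent of $(U^\ell,V^\ell,C')$.

By applying $\pi$ to their output systems, Bob and Eve obtain the outputs $Y_{C'}$ and $Z_{C'}$ of the channel with input $C'$. By (4), the advantage of $U_1=U^\ell$, with $U_2$ constant, is
$$I(U^\ell;Y_{C'}|V^\ell)-I(U^\ell;Z_{C'}|V^\ell).\tag{8}$$

It remains to replace $C'$ by $C$. Row $i$ of $C$ and row $i$ of $X$ are both i.i.d. from $p_{1i}\times p_{2i}$. The fraction of entries changed in that row is the distance between their types. Thus the expected overall fraction of changed entries is $\epsilon_\ell=O(\ell^{-1/2})$.

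Let $D$ be the array that is blank where $C$ and $C'$ agree and records both entries elsewhere. Subadditivity and concavity of entropy give
$$H(D)\le n\ell\big[h(\epsilon_\ell)+2\epsilon_\ell\log|\mathcal X_1\times\mathcal X_2|\big]=o(\ell).$$
Given $D$, each of $Y_C$ and $Y_{C'}$ can be produced from the other by replacing the marked systems. Since $D$ is classical, data processing gives
$$\big|I(U^\ell;Y_{C'}|V^\ell)-I(U^\ell;Y_C|V^\ell)\big|\le H(D),$$
and the same bound holds for Eve. So (8) is at least $\ell\delta-o(\ell)$.

Apply Lemma 2, choose $k$ with $kn\ell\ge m$, and give constant inputs to the unused copies of $\mathcal H$. By (3), letting $\ell\to\infty$ yields $C_{\rm MA}(\mathcal N|\mathcal H)\ge\delta/n$. Hence $C_{\rm MA}(\mathcal N|\mathcal H)\ge C_{\rm LI}(\mathcal N)$.

*Converse for public helpers:* Take an independent ensemble for $(\mathcal N\otimes\mathcal P^{\otimes k})^{\otimes n}$. Let $U=(U_1,U_2)$, and let $V$ consist of all public outputs. Together with the inputs to $\mathcal N$, these form a letterwise independent ensemble. By (4), the advantage is at most $nC_{\rm LI}(\mathcal N)$. The rectangular case follows from Lemma 1(b), since powers of a rectangular channel are rectangular. This proves (a).

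*Classical channels:* In (2), memorylessness makes $(U,V_i)\to X_i\to(Y_i,Z_i)$ a Markov chain. For a letterwise independent ensemble, the $i$th term is therefore at most $\kappa(p_{1i}\times p_{2i})$. This bounds $C_{\rm LI}$ by the right side of (5), and $n=1$ gives the reverse inequality. This proves (c).

Finally, let $\mathcal H$ in (b) be classical as well. Theorem 1 gives $C_{\rm PP}(\mathcal H)=0$. For an independent ensemble, apply (2) to all $n+nk$ component uses in $(\mathcal N\otimes\mathcal H^{\otimes k})^{\otimes n}$. Each use of $\mathcal H$ contributes at most zero, and each use of $\mathcal N$ contributes at most (5). This gives equality in (b). ∎

***Appendix D:*** *(Proof of Theorem 4)*

The upper bound holds because $\Delta(U|V)$ is an average of advantages for the dual.

For the lower bound, the case $d=1$ is trivial, so assume that $|\mathcal X_2|=d\ge2$. Take any ensemble $p(u,x^n)$, with one-letter marginals $p_i$. With probability $1/d$, set $V=1$ and use this ensemble. Otherwise set $V=0$, keep $U$ constant, and draw the $i$th input pair from
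$$q_i(x_1,x_2)=\frac{p_i(x_1)-p_i(x_1,x_2)}{d-1}.$$
The $i$th marginal of the mixture is $p_i(x_1)/d$, which is a product distribution. The value of $\Delta(U|V)$ is $1/d$ times the original advantage. Hence $C_{\rm LI}\ge C_{\rm PP}/d$.

*Optimality:* Let $\mathcal X_1=\mathcal X_2=A\cup B$, where $A$ and $B$ are disjoint sets of size $d/2$. Put $c=1$ if $x_1=x_2\in A$, $c=-1$ if $x_1=x_2\in B$, and $c=0$ otherwise. Bob receives a sign $\pm1$ with mean $\theta c$. If $x_1\ne x_2$, Eve receives an erasure. If $x_1=x_2=x$, she receives a uniformly chosen pair in $A\times B$ that contains $x$.

For any one-letter ensemble, put $t=\mathbb E[c|U,V]$. Expanding the binary entropy gives, uniformly over ensembles,
$$I(U;Y|V)=\frac{\theta^2}{2\ln2}\,\mathbb E\operatorname{Var}(t|V)+O(\theta^4).\tag{9}$$
A single sender can let a uniform bit $U$ select $A$ or $B$, and then choose $x_1=x_2$ uniformly in that set. Eve learns nothing, so $C_{\rm PP}\ge\theta^2/(2\ln2)+O(\theta^4)$.

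Now let $\theta\to0$, and take maximizers of (5) with bounded alphabets. They satisfy $I(U;Z|V)\le I(U;Y|V)\to0$. Every limit point therefore has a product input distribution $p_1\times p_2$ and $I(U;Z|V)=0$. By compactness, continuity, and (9), it suffices to prove $\mathbb E\operatorname{Var}(t|V)\le1/d$ for such an ensemble.

Write $p(x|\cdot)$ for the conditional probability that $X_1=X_2=x$. Since $I(U;Z|V)=0$, the sum $p(a|u,v)+p(b|u,v)$ does not depend on $u$, for any $a\in A$ and $b\in B$. Hence there is a function $s(u,v)$ such that, for all $a$ and $b$,
$$p(a|u,v)=p(a|v)+s(u,v),\qquad p(b|u,v)=p(b|v)-s(u,v).$$
In particular, $t-\mathbb E[t|V]=d\,s(U,V)$.

Let $\alpha_v=\min_ap(a|v)$ and $\beta_v=\min_bp(b|v)$. Given $V=v$, the variable $s$ has mean zero and lies in $[-\alpha_v,\beta_v]$, so its variance is at most $\alpha_v\beta_v$. Also, $d\sqrt{\alpha_v\beta_v}\le\frac d2(\alpha_v+\beta_v)\le1$. With $\alpha=\mathbb E\alpha_V$ and $\beta=\mathbb E\beta_V$, we get
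$$\mathbb E\operatorname{Var}(t|V)\le d^2\,\mathbb E[\alpha_V\beta_V]\le d\,\mathbb E\sqrt{\alpha_V\beta_V}\le d\sqrt{\alpha\beta}.$$
Finally, $\alpha\le p_1(a)p_2(a)$ for all $a\in A$, and $\beta\le p_1(b)p_2(b)$ for all $b\in B$. Therefore
$$1\ge\sum_x\sqrt{p_1(x)p_2(x)}\ge\frac d2\big(\sqrt\alpha+\sqrt\beta\big)\ge d(\alpha\beta)^{1/4}.$$
This gives $d\sqrt{\alpha\beta}\le1/d$. Hence $C_{\rm LI}/C_{\rm PP}\to1/d$ as $\theta\to0$. ∎

***Appendix E:*** *(Proof of Theorem 5)*

Eve receives $X_1+X_2\in\{0,1,2\}$, which is replaced by a uniform symbol with probability $\epsilon$. Bob receives Eve's output, erased with probability $\epsilon$, together with a conditionally independent sign of mean $\theta(-1)^{X_1}$. Here $0\le\theta\le\frac12$.

At $\epsilon=0$, uniform inputs $U_j=X_j$ give $I(U_1U_2;Y)\ge\frac32$ even without the sign, while $I(U_1;Z)+I(U_2;Z)=1$. Fix $\epsilon\in(0,1)$ small enough that (1) still holds without the sign. It then holds for every $\theta$. For $\theta>0$, a uniform choice between the inputs $(0,1)$ and $(1,0)$ gives $I(U;Z)=0<I(U;Y)$. Thus $C_{\rm MA}>0$ by Corollary 1.

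Fix $n$. Let $p$ and $q$ be distributions on $\{0,1\}^n$, and let $f$ be a real unit vector on $\{0,1\}^n$ whose entries sum to zero. For $O\in\{Y,Z\}$, let $\mathcal W_O$ be the $n$-letter transition matrix to that output. Define the Fisher information
$$F_O(p,q,f)=\sum_o\frac{\big[\mathcal W_O(f\otimes q)(o)\big]^2}{\mathcal W_O(p\otimes q)(o)}.$$
This is $-\ln2$ times the second derivative of $H(O^n)$ with respect to $p$ in the direction $f$. All transition probabilities are bounded away from zero, so $F_O$ is continuous on the compact set of parameters $(p,q,f,\theta)$.

We claim that $F_Z>0$ everywhere. The noiseless adder maps $f\otimes q$ to the coefficient vector of the polynomial
$$\Big(\sum_xf(x)z_1^{x_1}\cdots z_n^{x_n}\Big)\Big(\sum_xq(x)z_1^{x_1}\cdots z_n^{x_n}\Big).$$
Both factors are nonzero, so their product is nonzero. Eve's noise matrix is invertible, and the claim follows.

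At $\theta=0$, the sign carries no information, and $F_Y$ is an average over erasure patterns. Each pattern contributes at most $F_Z$ by data processing, and the pattern that erases everything contributes zero. Hence
$$F_Y\le(1-\epsilon^n)F_Z<F_Z.$$
By compactness, $F_Y<F_Z$ holds everywhere for all sufficiently small $\theta>0$.

For such $\theta$, the function $H(Y^n)-H(Z^n)$ is convex in $p$ for every $q$. Jensen's inequality gives $\Delta(U_1)\le0$ for every independent $n$-letter ensemble. The same argument with the senders exchanged gives $\Delta(U_2)\le0$, after decreasing $\theta$ if necessary. Lemma 1(a) then gives $\Delta(U_1U_2)\le0$. Shorter ensembles are covered by padding with constant inputs. ∎
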